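# The Cost of Avoiding Negative Transfer: Protecting Every Hidden Task Group against Dissimilar and Hard Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Grouped latent-task models are meant to keep dissimilar and hard tasks from harming a group of related tasks. We determine what it costs to guarantee this. Consider convex learning tasks in dimension $d$ with $O(n)$ examples each, and a hidden group that forms a fraction $\alpha$ of them. Let $\Lambda$ bound the gradient second moments of the other tasks, in units of the group's own gradient scale. We give one learner that competes, on every such group simultaneously, with the best model of $k$ latent tasks for that group alone. It needs no realizability or separation. Once $n\ge\log^3(k/\alpha)$, it can attain excess risk $O(\sqrt{\log(k/\alpha)/n})$ whatever the other tasks are, and the dependence on $\alpha$ is optimal. At fixed accuracy and for $k\le 1/\alpha$, its number of tasks and running time are

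$$\mathrm{poly}(d,n,1/\alpha)\cdot\min\{\Lambda,d\}^{O(\log(1/\alpha)/\log n)}.$$

We prove that statistical query learners need this exponent, up to a constant factor, even when every task supplies i.i.d. examples. Dissimilar tasks of comparable hardness can therefore be neutralized in polynomial time, while hard tasks cause a computational form of negative transfer.

## 1 Introduction

Multi-Task Learning (MTL) uses many small datasets to improve the predictor fitted to each [Caruana, 1997]. Its main risk is *negative transfer*: tasks that would help one another can do worse once other tasks join them. Yang et al. [2019] attribute this to sharing with dissimilar and hard tasks. They represent each task by a soft assignment over latent tasks, and pursue a block-diagonal assignment so that every group uses its own latent tasks. The aim is that each group should be served as if the others were absent. We ask whether any learner can guarantee this, and at what cost.

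Earlier work approaches the question from two directions. The first designs grouped or latent-task models [Kang et al., 2011, Kumar and Daumé, 2012, Lee et al., 2016]. For $k$ latent tasks, Maurer et al. [2013] prove a rate of order $\sqrt{\log k/n}$ when tasks are plentiful. That bound concerns the global minimizer of a non-convex objective. Like the bound of Yang et al. [2019], it is averaged over all tasks, so it allows a small group to fail completely. Hazan and Ma [2016] avoid non-convexity in unsupervised dictionary learning, with overhead $k^{1/q}$ and $d^{O(q)}$ samples at degree $q$.

The second direction treats unrelated tasks as outliers. Robust MTL handles a minority of them [Duan and Wang, 2023, Tian et al., 2026], and there are statistical limits to adapting to unknown relatedness [Hanneke and Kpotufe, 2022, Hanneke and Xu, 2026]. When the group is itself a minority, the problem is close to list-decodable learning [Charikar et al., 2017] and to mixed regression from batches [Kong et al., 2020a,b]. For well-specified linear regression, polynomial-time methods use batches of size about $1/\alpha$ [Das et al., 2023], or about $1/\sqrt\alpha$ for heterogeneous sources [Jain et al., 2023].

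The closest result is that of Diakonikolas et al. [2025]. Their batch size scales as $\alpha^{-O(1/q)}$ at cost $(qd)^{O(q)}$, for well-specified regression with isotropic covariates and certifiably bounded moments. With polylogarithmic batches, this cost is quasi-polynomial. Related lower bounds [Diakonikolas et al., 2018] use adversarial outliers, which need not be i.i.d. samples from any task.

We show that the computational cost is governed by the hardness of the other tasks.

- **A guarantee for every group.** One learner competes with the best latent-task model of each hidden group, for any convex loss (Theorems 1 and 2). The price $\sqrt{\log(1/\alpha)/n}$ for not knowing the group is unavoidable (Theorem 3).
- **Hardness replaces dimension.** At degree $q$ the learner uses $d^2(n\min\{\Lambda,d\})^{O(q)}$ tasks. Polylogarithmic batches thus suffice in polynomial time whenever $\Lambda\le\mathrm{poly}(n)$, however dissimilar the tasks are.
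- **A matching lower bound.** Hard tasks with i.i.d. examples can exactly cancel all low-order statistics of a group (Proposition 5). This determines the exponent of the cost for statistical query learners (Theorems 4 and 5).

The learner is improper: it returns predictors and does not identify the groups or latent tasks.

## 2 Group-Safe Signature Pursuit

**Notations** $\mathbb B$ is the unit ball of $\mathbb R^d$, and $\mathbb H=\mathbb R^{d+1}$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_j$ for the $L^j$ norm of a random variable. $J_+$ is the positive part of a symmetric matrix, and $e_j$ is the $j$-th elementary symmetric polynomial. For a sequence $z_1,\dots,z_n\in\mathbb H$, put $\psi_0=1$ and

$$\psi_j(a,b]=\sum_{a<i_1<\dots<i_j\le b}z_{i_1}\otimes\dots\otimes z_{i_j}.$$

These tensors form the discrete *signature* of the sequence [Király and Oberhauser, 2019]. $C$ denotes an absolute constant that may change between occurrences. Running time counts arithmetic operations, subgradient evaluations and symmetric eigendecompositions of polynomial size.

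### 2.1 Model Formulation

A task is a distribution $\mu$ over examples $\xi$. Tasks are drawn from an environment $\mathcal E$, and each supplies i.i.d. examples. The loss $f(w;\xi)$ is convex in $w\in\mathbb B$, with a measurable subgradient $g(w;\xi)$. The risk is $\mathcal R_\mu(w)=\mathbb E_\mu f(w;\xi)$.

**Definition 1** (Regularity and hardness). *A task $\mu$ is regular if its risk is finite and*

$$\|\langle u,g(w;\xi)\rangle\|_j\le j/2\qquad\text{for all }u,w\in\mathbb B,\ j\ge2.$$

*The environment has hardness at most $\Lambda\in[1,\infty]$ if all its tasks satisfy $\mathbb E_\mu\langle u,g(w;\xi)\rangle^2\le\Lambda$ for all $u,w\in\mathbb B$. We put $\bar\Lambda=\min\{\Lambda,d+1\}$.*

Up to constant scaling, regularity covers the hinge, logistic and squared losses with sub-Gaussian inputs and labels. Input distributions may differ between tasks, and gradients may have norm of order $\sqrt d$. The learner is given $\Lambda$. The choice $\Lambda=\infty$ places no moment condition on the irregular tasks.

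**Definition 2** (Group excess risk). *An $\alpha$-group is a measurable set $G$ of regular tasks with $\mathcal E(G)\ge\alpha$. A latent model for $G$ consists of $L=[l_1,\dots,l_k]\in\mathbb R^{d\times k}$ and measurable codes $s(\mu)\in\mathbb R^k$ with $Ls(\mu)\in\mathbb B$. Its size $\kappa$ is given by*

$$\kappa^2=\mathbb E\Big[\Big(\sum_j|s_j(\mu)|\,\|l_j\|\Big)^2\,\Big|\,\mu\in G\Big].$$

*For a rule that maps $n$ examples of a task to $\hat w\in\mathbb B$, let*

$$\Delta(G;L,s)=\mathbb E\big[\mathcal R_\mu(\hat w)-\mathcal R_\mu(Ls(\mu))\mid\mu\in G\big].$$

We regard negative transfer as avoided when $\Delta$ is small for all groups and their latent models at once. Groups may overlap.

This includes every block of the exact model of Yang et al. [2019] whose tasks are regular and whose predictors lie in $\mathbb B$. Their codes are probability vectors, and their transportation constraint gives all $k$ latent tasks equal total weight. A block $L_G$ with $k_G$ latent tasks then has frequency $\alpha=k_G/k$. Jensen's inequality gives $\kappa^2\le\|L_G\|^2/k_G$.

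### 2.2 Optimization

Fix an even degree $q\ge2$ and $n\ge q^3$. Set

$$\rho=q/n,\qquad \Theta=(en/q)^q,\qquad M=\lceil\Theta\bar\Lambda^{q/2}\rceil,\qquad R=M^4,\qquad \eta=1/(3M^5).$$

Note that $\sum_{j\le q}\binom nj\le\Theta$, so $q<n\le M$.

The learner maintains subspaces $U_0=\mathbb R$ and $U_j\subseteq\mathbb H\otimes U_{j-1}$ for $j\le q$. Their orthogonal projectors in $\mathbb H^{\otimes j}$ are $P_j$. It also maintains an operator $D\succeq0$ on $\mathbb H^{\otimes q}$ supported on $U_q$. The operator determines an online algorithm that is run within each task.

**$w$ subroutine.** Given a direction $(b,c)\in\mathbb R^d\times\mathbb R$, choose $w$, read a fresh example, and compute $g=g(w;\xi)$ as follows.

- If $\|b\|\le|c|$, take $w=b/c$, with $0/0=0$, and put $\lambda=0$.
- Otherwise take $w=b/\|b\|$ and put $\lambda=\max\{0,-\langle g,w\rangle\}$.

Record $z=(-g-\lambda w,\ \langle g,w\rangle+\lambda)/\sqrt3$. This step combines conic lifting [Abernethy et al., 2011] with a boundary correction in the style of Cutkosky [2020].

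**Proposition 1.** *The following hold.*

*(a) $\langle(b,c),z\rangle\le0$.*

*(b) $\langle g,w-u\rangle\le\sqrt3\,\langle(u,1),z\rangle$ for all $u\in\mathbb B$.*

*(c) For unit $h\in\mathbb H$ and $j\ge2$, we have $\mathbb E_\mu|\langle h,z\rangle|^j\le\sup_{u\in\mathbb B}\mathbb E_\mu|\langle u,g\rangle|^j$.*

**Run on one task.** Let $A=(D/\operatorname{tr}D)^{1/2}$, or $A=0$ if $D=0$. View $A$ as a tensor with one output slot and $q$ input slots. Let $X_j(i)$ be its contraction with $\psi_j(0,i]$ in the first $j$ input slots. Writing $X[z]$ for contraction of the next input slot, we have

$$X_0(i)=A,\qquad X_j(i)=X_j(i-1)+X_{j-1}(i-1)[z_i].$$

At step $i=1,\dots,n$, call the $w$ subroutine with the direction $v_i$ defined by

$$\langle v_i,z\rangle=\sum_{j=1}^q\rho^j\big\langle X_j(i-1),\,X_{j-1}(i-1)[z]\big\rangle .$$

This produces $w_i$ and $z_i$. At the end, put $\psi=\psi_q(0,n]$ and normalize:

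$$\nu^2=1+\Big(\frac{\|A\psi\|^2}{\Theta}\Big)^{1/q}+\frac{\sum_i\|z_i\|^2}{(d+1)n},\qquad \phi=\nu^{-q}\psi,\qquad \bar\phi_\mu=\mathbb E[\phi\mid\mu].$$

**Proposition 2.** *On every dataset, $\|A\phi\|^2\le\Theta$ and $\|\phi\|\le\Theta(d+1)^{q/2}$. On every regular task, $\mathbb E[\nu^2\mid\mu]\le3$.*

The normalization caps the influence of a hard task, while rescaling the steps of a regular task by only a constant on average.

**$U$ subroutine.** If $\Lambda\ge d+1$, take $U_j=\mathbb H^{\otimes j}$. Otherwise let $\mathcal F_i$ be generated by the task and its first $i$ examples, and define

$$Y_{j,i}=\mathbb E[\nu^{-q}\psi_j(i,n]\mid\mathcal F_i],\qquad \Gamma_j=\frac1n\sum_{i=0}^{n-1}\mathbb E\,Y_{j,i}Y_{j,i}^\top .$$

For $j=1,\dots,q$ in order, form a symmetric estimate of $(I\otimes P_{j-1})\Gamma_j(I\otimes P_{j-1})$ on $\mathbb H\otimes U_{j-1}$, with Frobenius error at most $\eta$. Add its eigenvectors with eigenvalue above $2\eta$ to $U_j$. The estimate comes from continuing a partial run twice with independent examples (Appendix C).

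Nested projections of moment tensors were used for mixtures by Liu and Li [2022] and Diakonikolas and Kane [2024], and for agnostic state tomography by Bakshi et al. [2025]. Here the sequence depends on the learner's own decisions, so we compress conditional expectations of its future.

**Proposition 3.** *Let $\Lambda<d+1$. Then $\|Y_{j,i}\|\le M$, and one call increases each $\dim U_j$ by at most $M^2/\eta$. After the call, every unit $h\in\mathbb H$ satisfies*

$$\mathbb E_{\mu\sim\mathcal E}\langle h^{\otimes q},(I-P_q)\bar\phi_\mu\rangle^2\le1 .$$

**$D$ subroutine.** Define

$$B=\begin{cases}P_q\,\mathbb E[\bar\phi_\mu\bar\phi_\mu^\top]\,P_q,&\Lambda<d+1,\\ \mathbb E[\phi\phi^\top],&\Lambda\ge d+1.\end{cases}$$

Form a symmetric estimate $\hat B$ on $U_q$ with $\|\hat B-B\|\le\eta$, and update $D\leftarrow(D+\hat B-\Theta I)_+$. This is an approachability step [Blackwell, 1956], in a matrix version of regret matching$^+$ [Tammelin, 2014].

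**Proposition 4.** *Start from $D=0$ and $U_1,\dots,U_q=\{0\}$, and alternate the $U$ and $D$ subroutines for $R$ rounds. If all estimates have the stated accuracy, then for every unit $h$,*

$$\frac1R\sum_{t=1}^R\mathbb E_{\mu\sim\mathcal E}\Big[\mathbf 1\{\mu\text{ regular}\}\,\langle h^{\otimes q},\bar\phi^{(t)}_\mu\rangle^2\Big]\le3\Theta .$$

Every task contributes a nonnegative amount to this sum, so one group cannot mask another.

**Summary** Training produces the operators $D_1,\dots,D_R$ used in the $R$ rounds. Given $n$ examples of a new task, we perform the run for each $D_t$ and return the average $\hat w$ of all $nR$ iterates. Appendix A proves the propositions.

### 2.3 Theoretical Analysis

Our first theorem bounds the excess risk against all predictors by a single vector, whose moments over tasks do not depend on $d$ or $\Lambda$.

**Theorem 1.** *Let the hardness be at most $\Lambda$, and let $\delta\in(0,1)$. Training uses $d^2(n\bar\Lambda)^{O(q)}/\delta$ tasks with $2n$ examples each. Training and prediction take time polynomial in this number. With probability at least $1-\delta$ there is a map $\mu\mapsto Z(\mu)\in\mathbb H$, zero on irregular tasks, such that*

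$$\mathbb E[\mathcal R_\mu(\hat w)\mid\mu]-\mathcal R_\mu(u)\le\langle(u,1),Z(\mu)\rangle\quad\text{for all regular }\mu\text{ and all }u\in\mathbb B,\tag{1}$$

$$\big(\mathbb E_{\mu\sim\mathcal E}\langle h,Z(\mu)\rangle^{2q}\big)^{1/(2q)}\le240\,\|h\|\sqrt{q/n}\quad\text{for all }h\in\mathbb H.\tag{2}$$

**Theorem 2** (Protection of every group). *On the event of Theorem 1, simultaneously for all $\alpha$, all $\alpha$-groups and all latent models,*

$$\Delta(G;L,s)\le C\min\left\{(1+\kappa)\Big(\frac k\alpha\Big)^{1/(2q)}\sqrt{\frac qn},\ \ \alpha^{-1/(2q)}\sqrt{\frac{k+q}n}\right\}.\tag{3}$$

*In particular, let $k/\alpha\ge3$, $n\ge\log^3(k/\alpha)$ and $1/\log n\le\gamma\le1/8$. A suitable degree gives*

$$\Delta(G;L,s)\le C(1+\kappa)\,n^\gamma\sqrt{\frac{\log(k/\alpha)}n}$$

*with number of tasks and running time*

$$\mathrm{poly}(d,n,1/\delta)\cdot(n\bar\Lambda)^{O\left(\frac{\log(k/\alpha)}{\gamma\log n}\right)}.$$

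See Appendices B.1 and B.2. For fixed $\gamma$ and $\Lambda\le\mathrm{poly}(n)$, the cost is polynomial in $d,n,k$ and $1/\alpha$. At $\gamma=1/\log n$ the factor $n^\gamma$ is constant and the cost is quasi-polynomial. The second bound in (3) allows codes of any size.

Two variants follow directly.

- **Adversarial batches.** For $\Lambda=\infty$, the proof never uses independence within an irregular task. Such tasks may supply batches from any fixed distribution, as in Diakonikolas et al. [2025]. For well-specified regression, their error decays faster in $n$ than ours.
- **A fixed list of tasks.** Given $T$ tasks with $3n$ examples each, take $\mathcal E$ uniform on the list and reserve $n$ examples per task for prediction. If training draws $T_0$ tasks and $T\ge T_0^2/\delta$, a task is repeated with probability at most $\delta$. Both theorems then hold with probability at least $1-2\delta$.

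A standard argument, included in Appendix B.3, shows that the term $\log(1/\alpha)$ is necessary.

**Theorem 3.** *Let $5\le m\le d$, $\alpha=1/m$ and $n\ge\log m$. There is an environment of $m$ equally likely regular tasks in which every rule has excess risk at least $\frac14\sqrt{\log(m/4)/n}$ on some task.*

Each of these tasks is an $\alpha$-group with $k=1$. If it were the whole environment, pooling would drive its excess risk to zero.

## 3 Hard-Instance Study

### 3.1 Query Settings

A *statistical query* (SQ) learner [Kearns, 1998] adaptively chooses $Q\ge1$ functions from the whole dataset of a training task to $[-1,1]$. For each function, it receives the expectation under the environment up to an arbitrary error of at most $\tau\le1$. We allow unlimited computation and unrestricted access to the target task's examples, even before the queries are chosen. The *cost* is $Q/\tau$. Our learner has an SQ implementation of cost $\mathrm{poly}(d,M)$ (Appendix C).

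### 3.2 A Cloaking Environment

Fix a base distribution $\mu_0$ and an integer $p$. A *decoy task* has the form

$$\mu_{\beta,\zeta}=(1-\beta)\mu_0+\frac\beta p\sum_{a=1}^p\delta_{\zeta_a}.$$

It follows the base distribution except for a few frequently repeated examples. Let $\mathbb D_0$ be the law of $n$ i.i.d. examples from a random decoy, where $\beta$ is uniform on $[0,1]$ and $\zeta_1,\dots,\zeta_p\sim\mu_0$, all independent.

**Proposition 5** (Cloaking). *Let $n\ge2$, $1\le p\le n$ and $\alpha\le(2n)^{-5p}$. Let $\chi$ satisfy $|\chi|\le1$ and $\int\chi\,d\mu_0=0$. There is an environment that gives mass $\alpha$ to the task $(1+\chi)\mu_0$ and the remaining mass to decoys, in which a dataset of $n$ examples has law*

$$\mathbb D_0+\alpha\sum_{j>p}e_j\big(\chi(\xi_1),\dots,\chi(\xi_n)\big)\,\mu_0^{\otimes n}.$$

Every trace of the group that involves at most $p$ examples is cancelled. The identity concerns the full dataset, including its pattern of repetitions, so the lower bound below also applies to learners that remove duplicates. The construction is related to moment-matching priors in functional estimation [Wu and Yang, 2016].

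**Theorem 4.** *Let $n,p,\alpha$ be as in Proposition 5, and let the integer $m$ satisfy $\max\{C,n^8\}\le m\le d$. There is a family of least-squares environments with hardness at most $m^2$, each containing a regular task of mass $\alpha$, with the following property.*

*Suppose an SQ learner receives $n$ examples of that task and queries datasets of size $n$. Suppose that, for every environment in the family and every valid oracle, it reaches excess risk below $1/50$ on that task with probability at least $1/3$. Then*

$$\tau<2m^{-p/16}\qquad\text{or}\qquad Q\ge e^{\sqrt m/6}.$$

The group consists of copies of one task. Without the decoys, pooled least squares would solve it from one example per task. Combining the upper and lower bounds gives the cost of protecting such groups.

**Theorem 5** (The cost of avoiding negative transfer). *Let $\alpha\le1/3$ and $n\ge\max\{C,\log^3(1/\alpha)\}$. Training tasks have $2n$ examples and the target has $n$. Require, for every convex loss and every environment of hardness at most $\Lambda$, that with probability at least $2/3$,*

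$$\Delta(G;L,s)\le1/100\quad\text{for all $\alpha$-groups and all latent models with }k\le1/\alpha,\ \kappa\le1.$$

*Up to factors polynomial in $d,n$ and $1/\alpha$, the least SQ cost of meeting this requirement is*

$$\bar\Lambda^{\,\Theta(\log(1/\alpha)/\log n)}.$$

Appendices B.4 and B.5 give the proofs. For example, take $\alpha=1/d$ and $n=\lceil\log^3d\rceil$. If $\Lambda$ is polylogarithmic in $d$, the cost is polynomial. If $\Lambda\ge d$, it is $d^{\Theta(\log d/\log\log d)}$, although the same number of examples per task still suffices statistically.

## 4 Conclusion

Every hidden group of regular tasks can be served nearly as well as by its own best latent-task model, whatever tasks surround it. The statistical price depends only logarithmically on the group's frequency. The computational price depends on the hardness of the other tasks, with an exponent that is tight for SQ learners.

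The lower bound does not cover all algorithms. The upper bound has large polynomial exponents, and we make no claim of practicality. It remains open to obtain faster rates under curvature and to weaken the condition $n\ge q^3$.

# Appendix

## A Proofs of the Propositions

### A.1 Proof of Proposition 1

For any $(u,a)\in\mathbb H$,

$$\sqrt3\,\langle(u,a),z\rangle=\langle g,aw-u\rangle+\lambda(a-\langle u,w\rangle).\tag{4}$$

**(a)** Put $(u,a)=(b,c)$. In the first case of the subroutine, (4) is zero. In the second it equals $(c-\|b\|)(\langle g,w\rangle+\lambda)\le0$.

**(b)** Put $a=1$ and use $\lambda\ge0$ and $\langle u,w\rangle\le1$.

**(c)** Let $h=(u,a)$ be a unit vector. If $\lambda=0$, then (4) equals $\langle g,aw-u\rangle$. If $\lambda>0$, it equals $-\langle g,u-\langle u,w\rangle w\rangle$. The two vectors paired with $g$ are fixed before the example is drawn, and have norms at most $\sqrt2$ and $1$. The claim follows from $2^{j/2}+1\le3^{j/2}$. ∎

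### A.2 Proof of Proposition 2

The bound $\|A\phi\|^2\le\Theta$ follows from the definition of $\nu$. Also $\sum_i\|z_i\|\le n\nu\sqrt{d+1}$, so

$$\|\psi\|\le\frac{(\sum_i\|z_i\|)^q}{q!}\le\Theta(d+1)^{q/2}\nu^q.$$

Now fix a regular task and put $\Psi_i=\sum_{j=0}^q\rho^j\|X_j(i)\|^2$. Then $\Psi_0\le1$ and

$$\Psi_i=\Psi_{i-1}+2\langle v_i,z_i\rangle+\sum_{j=1}^q\rho^j\|X_{j-1}(i-1)[z_i]\|^2.$$

The middle term is nonpositive by Proposition 1(a). Proposition 1(c) gives $\mathbb E[z_iz_i^\top\mid\mathcal F_{i-1}]\preceq I$, so the last term has conditional mean at most $\rho\Psi_{i-1}$. Hence $\mathbb E\Psi_n\le(1+\rho)^n\le e^q$, and $\mathbb E\|A\psi\|^2\le\rho^{-q}e^q=\Theta$.

By Jensen's inequality and $\mathbb E\|z_i\|^2\le d+1$, each of the three terms of $\nu^2$ has mean at most one. ∎

### A.3 Proof of Proposition 3

**Second moments.** On every task, Proposition 1(c) gives $\mathbb E[z_iz_i^\top\mid\mathcal F_{i-1}]\preceq\Lambda I$. For a fixed $W\in\mathbb H^{\otimes j}$ and $i<i_1<\dots<i_j$, it follows that

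$$\mathbb E[\langle W,z_{i_1}\otimes\dots\otimes z_{i_j}\rangle^2\mid\mathcal F_i]\le\Lambda^j\|W\|^2.\tag{5}$$

To see this, condition on $\mathcal F_{i_j-1}$. The left side is at most $\Lambda$ times the sum of the corresponding expressions for the slices of $W$ along its last slot. Induction on $j$ gives (5).

By Minkowski's inequality and $\binom nj\Lambda^{j/2}\le M$,

$$\mathbb E[\langle W,\psi_j(i,n]\rangle^2\mid\mathcal F_i]\le M^2\|W\|^2.\tag{6}$$

Since $\nu\ge1$, we obtain $|\langle W,Y_{j,i}\rangle|\le M\|W\|$ for all $W$. Thus $\|Y_{j,i}\|\le M$ and $\operatorname{tr}\Gamma_j\le M^2$. By Weyl's inequality, the estimate has at most $M^2/\eta$ eigenvalues above $2\eta$.

**Discarded directions.** After the call, put $N_j=I\otimes P_{j-1}-P_j$. Subspaces only grow, so $U_j\subseteq\mathbb H\otimes U_{j-1}$ still holds and $N_j$ is an orthogonal projector. Its range is orthogonal to the added eigenvectors, which gives $N_j\Gamma_jN_j\preceq3\eta I$. Therefore

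$$\|\langle N_jh^{\otimes j},Y_{j,i}\rangle\|_2\le\sqrt{3n\eta}\qquad(0\le i<n),\tag{7}$$

where the norm is over both the task and its examples.

**Total error.** Telescoping gives $I-P_q=\sum_{j=1}^qI^{\otimes(q-j)}\otimes N_j$. For $j<q$, define the $\mathcal F_i$-measurable variables

$$c_i=\sum_{i_1<\dots<i_{q-j}=i}\ \prod_{a=1}^{q-j}\langle h,z_{i_a}\rangle .$$

Split each term of $\psi$ after its first $q-j$ factors, and condition on the time of the split. This yields

$$\langle h^{\otimes q},(I^{\otimes(q-j)}\otimes N_j)\bar\phi_\mu\rangle=\sum_{i=1}^{n-1}\mathbb E\big[c_i\langle N_jh^{\otimes j},Y_{j,i}\rangle\mid\mu\big].$$

By (5) and Minkowski's inequality, $\mathbb E[c_i^2\mid\mu]^{1/2}\le\binom{i-1}{q-j-1}\Lambda^{(q-j)/2}$. These bounds sum to at most $M$. Conditional Cauchy–Schwarz and (7) then bound the $L^2(\mathcal E)$ norm of the display by $M\sqrt{3n\eta}$.

For $j=q$ the same bound follows directly from (7), since $\bar\phi_\mu=Y_{q,0}$. Summing over $j$ gives $qM\sqrt{3n\eta}=\sqrt{q^2n/M^3}\le1$. ∎

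### A.4 Proof of Proposition 4

In both cases of the definition, $B_t\succeq0$ and $\|B_t\|\le\operatorname{tr}B_t\le M^2$, by Propositions 2 and 3. Since $D_t$ is supported on the current $U_q$, Proposition 2 and Jensen's inequality give

$$\langle D_t,B_t\rangle\le\operatorname{tr}(D_t)\,\mathbb E\|A\phi\|^2\le\Theta\operatorname{tr}D_t .$$

Put $J_1=0$ and $J_{t+1}=D_t+\hat B_t$, so that $D_t=(J_t-\Theta I)_+$. Each positive eigenvalue $x$ of $D_t$ corresponds to an eigenvalue $x+\Theta$ of $J_t$. Hence

$$\|D_t+B_t\|^2\le\|D_t\|^2+2\Theta\operatorname{tr}D_t+M^4\le\|J_t\|^2+M^4 .$$

Thus $\|J_{t+1}\|\le(\|J_t\|^2+M^4)^{1/2}+\eta$, and induction gives $\|J_{R+1}\|\le M^2\sqrt R+R\eta$.

On the other hand, $J_{t+1}\succeq J_t+B_t-(\Theta+\eta)I$. Summing over $t$,

$$\frac1R\sum_tB_t\preceq\Big(\Theta+2\eta+\frac{M^2}{\sqrt R}\Big)I\preceq(\Theta+2)I.$$

The $t$-th expectation in the proposition is at most $2\langle h^{\otimes q},B_th^{\otimes q}\rangle+2$. This follows from Proposition 3 if $\Lambda<d+1$, and from Jensen's inequality otherwise. The average is therefore at most $2\Theta+6\le3\Theta$. ∎

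### A.5 Proof of Proposition 5

We first construct bounded weights that extract one coefficient of a polynomial. The shifted Legendre polynomials are

$$\mathrm{Le}_a(\beta)=\sum_{j=0}^a\ell_{a,j}\beta^j,\qquad \ell_{a,j}=(-1)^{a+j}\binom aj\binom{a+j}j.$$

They are orthogonal on $[0,1]$, are bounded there by one, and have squared norm $1/(2a+1)$. Also $|\ell_{a,j}|\le(a+j)!/(a-j)!\le(a+1)^{2j}$.

Put $r_j=\sum_{a=j}^n(2a+1)\ell_{a,j}\mathrm{Le}_a$. For every polynomial $F$ of degree at most $n$, the integral $\int_0^1r_jF$ equals the coefficient of $\beta^j$ in $F$. Moreover, $|r_j|\le(n+1)^{2j+2}$. Define

$$\omega(\beta,\zeta)=\sum_{j=0}^p\frac{p^j}{j!}\,r_j(\beta)\prod_{a=1}^j\chi(\zeta_a).$$

Then $|\omega|\le e^p(n+1)^{2p+2}\le(2n)^{5p}\le1/\alpha$.

The measure $\mu_{\beta,\zeta}^{\otimes n}$ is a polynomial in $\beta$ of degree at most $n$. Its coefficient of $\beta^j$ is

$$p^{-j}\sum_{I\subseteq[n],\,|I|=j}\ \sum_{\pi:I\to[p]}\ \bigotimes_{i\in I}(\delta_{\zeta_{\pi(i)}}-\mu_0)\otimes\bigotimes_{i\notin I}\mu_0 ,$$

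with each factor placed in its own coordinate.

Multiply by $\prod_{a\le j}\chi(\zeta_a)$ and average over $\zeta$. Since $\chi$ has mean zero, a term vanishes unless the image of $\pi$ contains $[j]$. Only the $j!$ bijections $I\to[j]$ remain. Each of their factors averages to $\mathbb E[\chi(\zeta_a)(\delta_{\zeta_a}-\mu_0)]=\chi\mu_0$. Consequently,

$$\mathbb E\big[\omega\,\mu_{\beta,\zeta}^{\otimes n}\big]=\sum_{j=0}^pe_j\big(\chi(\xi_1),\dots,\chi(\xi_n)\big)\,\mu_0^{\otimes n}.$$

Taking total masses gives $\mathbb E\omega=1$.

Give mass $\alpha$ to $(1+\chi)\mu_0$, and weight the decoy parameters by the nonnegative density $1-\alpha\omega$. This is a probability distribution over tasks. Its dataset law has the stated form because $\prod_i(1+\chi(\xi_i))=\sum_{j=0}^ne_j(\chi(\xi_1),\dots,\chi(\xi_n))$. ∎

## B Proofs of the Theorems

### B.1 Proof of Theorem 1

For real $a_1,\dots,a_n$, write

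$$\sigma=\sum_ia_i,\qquad V=\sum_ia_i^2,\qquad\theta=\max\Big\{\sqrt{qV},\ q\max_i|a_i|\Big\}.$$

**Lemma 1.** *We have $(\sigma/2)^q\le q!\,e_q(a)+(6\theta)^q$.*

*Proof.* Since $q$ is even, we may assume $\sigma\ge0$. Put $E_j=j!\,e_j(a)$. Newton's identities read

$$E_j=\sum_{b=1}^j(-1)^{b-1}\frac{(j-1)!}{(j-b)!}\Big(\sum_ia_i^b\Big)E_{j-b}.$$

For $2\le b\le j\le q$, the coefficient of $E_{j-b}$ has absolute value at most $q^{b-1}V\max_i|a_i|^{b-2}\le\theta^b$. Hence

$$|E_j-\sigma E_{j-1}|\le\sum_{b=2}^j\theta^b|E_{j-b}|.\tag{8}$$

Suppose $\sigma>4\theta$. We show by induction that $E_j\ge(\sigma/2)E_{j-1}>0$. The inductive hypothesis bounds the right side of (8) by

$$\theta E_{j-1}\sum_{b\ge2}(2\theta/\sigma)^{b-1}\le\theta E_{j-1},$$

which proves the step. Thus $E_q\ge(\sigma/2)^q$.

Suppose $\sigma\le4\theta$. Then (8) gives $|E_j|\le(5\theta)^j$ by induction, since $4/5+\sum_{b\ge2}5^{-b}<1$. Hence $(\sigma/2)^q-E_q\le(2\theta)^q+(5\theta)^q\le(6\theta)^q$. ∎

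**Lemma 2.** *Suppose $(a_i)$ is adapted and $\mathbb E[|a_i|^j\mid\mathcal F_{i-1}]\le(j/2)^j$ for all $j\ge2$. If $n\ge q^3$, then $\|\theta\|_q\le6\sqrt{qn}$.*

*Proof.* Put $b=q/2$. Expand $V^b$ by the multinomial theorem and condition successively. Since $j^{2j}/j!\le(ej)^j$, every $x>0$ satisfies

$$\mathbb EV^b\le b!\,x^{-b}\Big(1+\sum_{j=1}^b(ejx)^j\Big)^n .$$

Take $x=b/(4en)$. Then $ejx\le1/2$ for $j\le b$, so the inner sum is at most $ex\sum_jj2^{1-j}\le b/n$. Hence $\mathbb EV^b\le(4e^2n)^b\le(30n)^b$.

Next, $n\ge q^3$ implies $(qn)^{q/2}\ge nq^{2q-3}$. Therefore

$$\mathbb E\big(q\max_i|a_i|\big)^q\le n(q^2/2)^q\le q^32^{-q}(qn)^{q/2}\le4(qn)^{q/2}.$$

The lemma follows from $30^{q/2}+4\le6^q$. ∎

**Proof of the theorem.** Appendix C gives the resource bounds and shows that all estimates are accurate with probability at least $1-\delta$. Condition on such a training outcome. For regular $\mu$, define

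$$Z(\mu)=\frac{\sqrt3}{nR}\sum_{t=1}^R\sum_{i=1}^n\mathbb E[z_i^{(t)}\mid\mu].$$

Each iterate is chosen before its example is read. Convexity therefore gives

$$\mathbb E[\mathcal R_\mu(\hat w)\mid\mu]-\mathcal R_\mu(u)\le\frac1{nR}\sum_{t,i}\mathbb E[\langle g_i^{(t)},w_i^{(t)}-u\rangle\mid\mu].$$

Proposition 1(b) now proves (1).

For (2), fix a unit $h$, a regular task and a round. Put $a_i=\langle h,z_i\rangle$, so that $e_q(a)=\langle h^{\otimes q},\psi\rangle$. Lemma 2 applies by Proposition 1(c). Divide Lemma 1 by $\nu^q\ge1$ and take expectations given $\mu$:

$$\mathbb E\Big(\frac{\sigma}{2\nu}\Big)^q\le q!\,|\langle h^{\otimes q},\bar\phi_\mu\rangle|+(36\sqrt{qn})^q .$$

By Cauchy–Schwarz and Proposition 2, $\mathbb E|\sigma|\le\|\nu\|_2\|\sigma/\nu\|_2\le\sqrt3\,\|\sigma/\nu\|_q$. It follows that

$$|\langle h,Z(\mu)\rangle|\le\frac3n\Big(\frac{2q}R\sum_t|\langle h^{\otimes q},\bar\phi_\mu^{(t)}\rangle|^{1/q}+72\sqrt{qn}\Big).$$

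Take the $L^{2q}(\mathcal E)$ norm over the regular tasks. By Jensen's inequality and Proposition 4, the first term in parentheses contributes at most $2q(3\Theta)^{1/(2q)}\le5\sqrt{qn}$. The total is at most $231\sqrt{q/n}$. ∎

### B.2 Proof of Theorem 2

Write $Z=(Z',Z_0)\in\mathbb R^d\times\mathbb R$ and $\epsilon_q=240\sqrt{q/n}$. Conditioning on $G$ increases an $L^{2q}$ norm by a factor of at most $\alpha^{-1/(2q)}$. By (1) and (2),

$$\Delta\le\mathbb E[\langle Ls,Z'\rangle\mid G]+\alpha^{-1/(2q)}\epsilon_q .$$

**First bound.** Discard any zero columns of $L$, and let $H=\max_j|\langle l_j/\|l_j\|,Z'\rangle|$. Then $\mathbb EH^{2q}\le k\epsilon_q^{2q}$. Cauchy–Schwarz gives

$$\mathbb E[\langle Ls,Z'\rangle\mid G]\le\kappa\,\mathbb E[H^2\mid G]^{1/2}\le\kappa(k/\alpha)^{1/(2q)}\epsilon_q .$$

**Second bound.** Let $\Pi$ project onto the column space of $L$, and let $x$ be an independent standard Gaussian in that space. Then

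$$(2q-1)!!\ \mathbb E\|\Pi Z'\|^{2q}=\mathbb E\langle x,Z'\rangle^{2q}\le\epsilon_q^{2q}\,\mathbb E\|x\|^{2q}\le\epsilon_q^{2q}(k+2q)^q .$$

Since $(2q-1)!!\ge(q/e)^q$ and $\langle Ls,Z'\rangle\le\|\Pi Z'\|$, this proves (3).

**Choice of degree.** Take $q=2\lceil\log(k/\alpha)/(4\gamma\log n)\rceil$. Then $(k/\alpha)^{1/(2q)}\le n^\gamma$ and $q\le2+\frac12\log(k/\alpha)$. The range of $\gamma$ forces $n\ge e^8$. Hence $q\le n^{1/3}$ and $q\le3\log(k/\alpha)$. Substituting into (3) and Theorem 1 gives the stated risk and cost. ∎

### B.3 Proof of Theorem 3

Let $f(w;\xi)=-\frac12\langle w,\xi\rangle$. Let task $j\in[m]$ be $\mathcal N(\vartheta u_j,I)$, where the $u_j$ are orthonormal and $\vartheta^2=\log(m/4)/n\le1$. A standard Gaussian has $L^b$ norm at most $\sqrt{b-1}$ for $b\ge2$, so these tasks are regular.

Let $\mathrm{LR}_j$ be the likelihood ratio of $n$ examples of task $j$ against $\mathcal N(0,I)^{\otimes n}$. Its second moment under the latter law is $e^{n\vartheta^2}=m/4$. Since $\|\hat w\|\le1$,

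$$\frac1m\sum_j\mathbb E_j\langle\hat w,u_j\rangle=\frac1m\mathbb E_0\sum_j\mathrm{LR}_j\langle\hat w,u_j\rangle\le\frac1m\Big(\sum_j\mathbb E_0\mathrm{LR}_j^2\Big)^{1/2}=\frac12 .$$

The excess risk on task $j$ is $\frac\vartheta2(1-\mathbb E_j\langle\hat w,u_j\rangle)$. Its average is at least $\vartheta/4$. ∎

### B.4 Proof of Theorem 4

**The family.** Under $\mu_0$, let $x$ be uniform on the sphere of radius $\sqrt m$ in $\mathbb R^m\subseteq\mathbb R^d$, and let $y$ be an independent uniform sign. Use the loss $f(w;x,y)=\frac1{12}(\langle w,x\rangle-y)^2$. Every gradient has norm at most $m$, so the hardness is at most $m^2$.

For a unit $v\in\mathbb R^m$, put $\chi_v(x,y)=y\operatorname{sign}\langle v,x\rangle$. Under $\mu_v=(1+\chi_v)\mu_0$, the label is $\operatorname{sign}\langle v,x\rangle$. Let $\mathcal E_v$ be the environment of Proposition 5.

Write a standard Gaussian vector as an independent scalar multiple of $x$. Jensen's inequality then gives $\|\langle u,x\rangle\|_j\le\sqrt j$ for $u\in\mathbb B$ and $j\ge2$. It also gives $b:=\mathbb E|\langle v,x\rangle|\in[\sqrt{2/\pi},1]$. Thus

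$$\|\langle u,g\rangle\|_j\le\tfrac16(\sqrt{2j}+1)\sqrt{2j}\le j/2,$$

and $\mu_v$ is regular. Its risk is minimized at $bv$, and the excess risk of $w$ is at least $(b-\langle w,v\rangle)^2/12$. Excess risk below $1/50$ therefore requires $\langle w,v\rangle\ge1/4$.

By Hoeffding's inequality for random sign vectors, there is a set $\mathcal V$ of $\lfloor e^{\sqrt m/5}\rfloor$ unit vectors with pairwise inner products at most $m^{-1/4}$ in absolute value. If $N$ of them satisfy $\langle w,v\rangle\ge1/4$ for one $w\in\mathbb B$, the norm of their sum gives $N^2/16\le N+N^2m^{-1/4}$. For large $m$ this forces $N\le32$.

**One query.** We use the pairwise-correlation argument of Feldman et al. [2017]. Put $F_v=\sum_{j>p}e_j(\chi_v(\xi_1),\dots,\chi_v(\xi_n))$. Rotational invariance gives $\mathbb E_{\mu_0}\chi_v\chi_{v'}=\frac2\pi\arcsin\langle v,v'\rangle$. Hence, in $L^2(\mu_0^{\otimes n})$,

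$$\langle F_v,F_v\rangle\le2^n,\qquad|\langle F_v,F_{v'}\rangle|\le\sum_{j>p}\binom njm^{-j/4}\le m^{-p/8}\quad(v\ne v').$$

The last step uses $n\le m^{1/8}$.

By Proposition 5, the mean of a query $\varphi$ under $\mathcal E_v$ differs from its mean under $\mathbb D_0$ by $\alpha\langle\varphi,F_v\rangle$. Suppose this difference exceeds $\tau$ in absolute value for $N$ choices of $v$. Summing those $F_v$ with the appropriate signs and applying Cauchy–Schwarz gives

$$N^2\tau^2\le N2^n+N^2m^{-p/8}.$$

If $\tau\ge2m^{-p/16}$, then $N\le2^nm^{p/8}$.

**The learner.** Assume $\tau\ge2m^{-p/16}$. Let the oracle return the mean under $\mathbb D_0$ whenever that answer is valid, and the true mean otherwise.

Fix the learner's random choices and its target examples. Consider the run in which all answers come from $\mathbb D_0$. The actual run agrees with it for all but $Q2^nm^{p/8}$ choices of $v$. Its output succeeds for at most $32$ further choices.

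Since $\mu_v^{\otimes n}\le2^n\mu_0^{\otimes n}$, the success probability averaged over $v\in\mathcal V$ is at most

$$\frac{2^n\,(Q\,2^nm^{p/8}+32)}{|\mathcal V|}.$$

This must be at least $1/3$. As $p\le n\le m^{1/8}$, we obtain $Q\ge e^{\sqrt m/6}$ for large $m$. ∎

### B.5 Proof of Theorem 5

Put $\ell=\log(1/\alpha)/\log n$.

**Upper bound.** Take $q=2\lceil4\ell\rceil$. For large $n$ we have $q\le n^{1/3}$. Also $(k/\alpha)^{1/(2q)}\le\alpha^{-1/q}\le n^{1/8}$. By (3), $\Delta\le Cn^{1/8-1/3}\le1/100$ for large $n$. The SQ cost is

$$\mathrm{poly}(d)\,(n\bar\Lambda)^{O(1+\ell)}=\mathrm{poly}(d,n,1/\alpha)\,\bar\Lambda^{O(\ell)}.$$

**Lower bound.** Put $m=\lfloor\bar\Lambda^{1/2}\rfloor\le d$ and $p=\lfloor\log(1/\alpha)/(5\log4n)\rfloor\le n$. If $p=0$ or $m<(2n)^8$, then $\bar\Lambda^\ell\le\mathrm{poly}(d,1/\alpha)$ and there is nothing to prove.

Otherwise apply Theorem 4 with $2n$ in place of $n$. The set $\{\mu_v\}$ is an $\alpha$-group, and its risk minimizer $bv$ is a latent model with $k=1$ and $\kappa\le1$. By Markov's inequality, a learner meeting the requirement has excess risk below $1/50$ with probability at least $1/3$. Its cost is therefore at least

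$$\min\big\{m^{p/16}/2,\ e^{\sqrt m/6}\big\}=\bar\Lambda^{\Omega(\ell)}.\qquad∎$$

## C Details of the Optimization Algorithm

**Estimating the matrices.** Suppose first that $\Lambda<d+1$. Draw a fresh task and a uniform $i\in\{0,\dots,n-1\}$. Perform $i$ steps, and then complete the run twice with disjoint fresh examples. This uses at most $2n$ examples.

Let $W$ and $W'$ be the two values of $\nu^{-q}(I\otimes P_{j-1})\psi_j(i,n]$. Given $\mathcal F_i$, they are independent with mean $(I\otimes P_{j-1})Y_{j,i}$. Hence $(WW'^\top+W'W^\top)/2$ is unbiased for the matrix in the $U$ subroutine. By (6), each entry has second moment at most $M^4$.

Taking $i=0$ and the two values of $P_q\phi$ gives an estimator of $B$ with the same bound. If $\Lambda\ge d+1$, use $\phi\phi^\top$ from a single run. Its entries are at most $M^2$ in absolute value.

**Number of tasks.** While all estimates are accurate, Proposition 3 gives $\dim U_j\le RM^2/\eta=3M^{11}$. We abort if this bound is exceeded. If $\Lambda\ge d+1$, then $\dim U_q=(d+1)^q\le M^2$. Every estimated matrix therefore has side at most $3(d+1)M^{11}$, and there are at most $R(q+1)\le M^5$ estimates.

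Use $N$ fresh tasks for each estimate. Conditionally on the past, its mean squared Frobenius error is at most $9(d+1)^2M^{26}/N$. By Markov's inequality and a union bound, $N=d^2M^{O(1)}/\delta$ makes all errors at most $\eta$ with probability at least $1-\delta$. Finally, $M=(n\bar\Lambda)^{O(q)}$.

**Running time.** Store an orthonormal basis of $U_j$ in the coordinates of $\mathbb H\otimes U_{j-1}$. Contraction with $z$ in the first slot is then an explicit linear map $U_j\to U_{j-1}$. Its adjoint is $y\mapsto P_j(z\otimes y)$.

The output slot of $X_j(i)$ lies in $U_q$, and its remaining input part lies in $U_{q-j}$. A run can therefore be computed using only these maps. The projected signatures follow from the backward recursion

$$P_j\psi_j(i-1,n]=P_j\psi_j(i,n]+P_j\big(z_i\otimes P_{j-1}\psi_{j-1}(i,n]\big),$$

together with

$$(I\otimes P_{j-1})\psi_j(i,n]=\sum_{a>i}z_a\otimes P_{j-1}\psi_{j-1}(a,n].$$

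All stored arrays have size $\mathrm{poly}(d,M)$.

**Statistical queries.** After averaging over $i$, each matrix entry is the mean of a function of one task's $2n$ examples. That function has second moment at most $M^4$, so truncating it at level $K$ changes its mean by at most $M^4/K$. Taking $K=\mathrm{poly}(d,M)$ and rescaling gives an SQ implementation with $\mathrm{poly}(d,M)$ queries and tolerance $1/\mathrm{poly}(d,M)$.
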